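\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsthm,amsmath,amsfonts,amssymb,enumitem}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\be}{\mathbf e}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
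\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\title[Internal control of the macroscopic heat equation]{Internal control of the macroscopic heat equation for scalar harmonic lattices with conservative noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Hannani, Phung, Tran and Tr\'elat proposed to control the kinetic equation of a harmonic lattice by designing its conservative noise. We determine which macroscopic heat equations can be obtained in this way when the noise has fixed strength. The lattice is scalar, of any dimension, with a nondegenerate, exponentially decaying coupling. The noise is Brownian and irreducible, conserves energy and momentum, and is generated by the translates of finitely many linear vector fields of finite rank with mild decay. If the initial energy does not concentrate on undamped modes, the mean energy asymptotically follows an explicit L\'evy semigroup, uniformly in time. The generators obtained along sequences of scales are exactly the symmetric ones of the Goldie--Steutel--Bondesson class, and a single rapidly decaying noise produces all of them. On a time scale $\eps^{-a}$ with $a<2$, the nontrivial limits are exactly the symmetric $a$-stable generators with $a>1$. Every finite-range noise has a stable limit of rational index in $(1,2]$, possibly with a logarithmic correction of the time scale.
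\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Heat conduction in anharmonic lattices, such as the Fermi--Pasta--Ulam chain, is difficult to analyze rigorously. A standard substitute \cite{BBO} keeps the harmonic Hamiltonian
\begin{equation}\label{Ham}
H(\beta,\alpha)=\frac12\sum_{n\in\Z^d}\alpha_n^2+\frac12\sum_{n,n'\in\Z^d}\sigma_{n-n'}\beta_n\beta_{n'},
\end{equation}
where $\beta_n$ is the displacement and $\alpha_n$ the momentum of particle $n$. The nonlinearity is imitated by a noise that conserves energy and momentum. When the noise has strength $\eps$ and space and time are of order $\eps^{-1}$, the Wigner distribution converges to the solution of a linear Boltzmann equation \cite{BOS},
\begin{equation}\label{Boltz}
\partial_tW+v(k)\cdot\nabla_xW=\int_{\T^d}\mathcal K(k,k')\big(W(x,k',t)-W(x,k,t)\big)\,dk'.
\end{equation}
Hannani, Phung, Tran and Tr\'elat \cite{HPTT} regard the noise as an internal control on energy transport. They let it act at distance $N$, derive \eqref{Boltz} for a family of such noises, and describe the kernels $\mathcal K$ that this family yields in dimension one.

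Equation \eqref{Boltz} covers times during which a phonon collides finitely often. The law of heat conduction appears on longer scales, as an equation
\begin{equation}\label{heat}
\partial_tT=-\Psi(-i\nabla)T
\end{equation}
for the energy profile. The symbol $\Psi(\xi)=|\xi|^2$ gives Fourier's law, and $\Psi(\xi)=|\xi|^a$ with $a<2$ gives superdiffusion. This paper treats the control problem at that level: \emph{given the lattice, which equations \eqref{heat} can be obtained by choosing a conservative noise of fixed strength?}

We answer this question for the mean energy of a scalar lattice in any dimension, with an exponentially decaying coupling that is nondegenerate at $k=0$. The controls are the irreducible finite-rank noises of Definition \ref{defcontrol}. They include every nonzero, translation-invariant, linear Brownian noise of finite range that acts on the momenta and conserves energy and momentum. The initial energy is assumed not to concentrate where the scattering rate $R(k)$ vanishes. Under these assumptions we prove the following.
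\begin{itemize}
\item At large scales, and uniformly in time, the energy evolves with the symbol
\begin{equation}\label{introPhi}
\Phi(\xi)=\int_{\T^d}\frac{R(k)\,(v(k)\cdot\xi)^2}{R(k)^2+(v(k)\cdot\xi)^2}\,dk+\xi\cdot D\xi ,
\end{equation}
where the matrix $D$ depends only on the noise (Theorem \ref{thmhydro}). Nothing is assumed about the shape of the zero set of $R$ or the order to which $R$ vanishes.
\item The symbols obtained along sequences of scales form exactly the class $\cB$ of \eqref{classB}. In dimension one these are the complete Bernstein functions of $\xi^2$ that vanish at the origin. One fixed, rapidly decaying control produces all of $\cB$ (Theorem \ref{thmall}).
\item On the time scale $\eps^{-a}$ with $a<2$, the nonzero achievable symbols are exactly the symmetric $a$-stable ones with $a>1$. Any anisotropy can be prescribed (Theorem \ref{thmstable}).
\item Every finite-range control has a stable limit on a time scale $\eps^{-a}|\log\eps|^{-m}$, with $a\in(1,2]$ rational (Theorem \ref{thmfinite}). We list all the exponents in dimension one, and show that every rational number in $(1,2)$ occurs in some dimension (Proposition \ref{propfinite}).
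\end{itemize}
In particular, the dimension and the conservation of energy and momentum do not determine the heat equation in this class of models. Every lattice we consider, even a pinned three-dimensional one, becomes superdiffusive under a suitable finite-range noise.

We now describe earlier work. Fractional diffusion was derived from kinetic equations of type \eqref{Boltz} in \cite{BB,JKO09,MMM}. The closest result to ours is that of Jara, Komorowski and Olla \cite{JKO15}, who start from the microscopic chain with the three-site noise at fixed strength. For initial data with a square integrable energy spectrum, and after averaging in time, they obtain $\Psi=c|\xi|^{3/2}$ without pinning and $\Psi=c\xi^2$ with pinning. Equilibrium fluctuations are treated in \cite{BGJ} for a related superdiffusive chain, and in \cite{BO} when the conductivity is finite. Suda \cite{Suda} obtains other exponents by keeping the three-site noise and making the coupling long-range. The one-dimensional form of the integral in \eqref{introPhi} appears in \cite{Suda}, together with a formal rule for the exponent. Long-range noises are studied in \cite{ALMR}.

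The idea of tuning the exponent through the zeros of the scattering rate is found in the work of Wang, Fang and Ren \cite{WFR} on free fermions with dephasing. From a kinetic description and simulations they predict the exponents $(2n+1)/(2n)$ and $(2n+1)/(2n-1)$, and analogues in higher dimension. For oscillators, Proposition \ref{propfinite} derives such exponents from the microscopic dynamics. We know of no earlier hydrodynamic limit for general conservative noises, nor of a characterization of the possible limits.

Like \cite{JKO15}, we use the closed equations for the two-point correlations and their Laplace transform. We do not solve the resulting system. After the position--momentum correlations are eliminated, it is the Euler--Lagrange equation of a positive quadratic form. We bound this form from above and below, in the manner of Mosco convergence \cite{Mosco}. This needs no explicit formula for the kernel, and therefore applies to all controls at once.

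\section{The Setting}

\subsection{Preliminaries}

Let $d\ge1$ and $\T^d=\R^d/\Z^d$. We write $\hat f(k)=\sum_ne^{-2\pi ik\cdot n}f_n$ for the Fourier transform on $\Z^d$, a tilde for its inverse, and $\star$ for convolution. For a finite measure $T$ on $\R^d$ we set $\hat T(\xi)=\int e^{-i\xi\cdot x}T(dx)$. Weak convergence of measures is tested against bounded continuous functions. The unit vectors of $\R^d$ are $e_1,\dots,e_d$, and $du$ is the uniform probability measure on $\Sph$. Norms without a subscript are $L^2$ or $\ell^2$ norms.

The variables $\alpha_n,\beta_n$ in \eqref{Ham} are real numbers. Throughout the paper the coupling is fixed and satisfies:
\begin{enumerate}[label=($\sigma$\arabic*)]
\item\label{s1} $\sigma$ is real, even and exponentially decaying;
\item $\hat\sigma(k)>0$ for $k\ne0$;
\item\label{s3} $\Hess\hat\sigma(0)$ is invertible.
\end{enumerate}
The lattice is \emph{pinned} if $\hat\sigma(0)>0$ and \emph{unpinned} if $\hat\sigma(0)=0$. These are the hypotheses of \cite{HPTT}, except that we require \ref{s3} in the pinned case too. They hold for the nearest-neighbor coupling.

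The dispersion relation $\omega=\sqrt{\hat\sigma}$ is Lipschitz, and the group velocity $v=\nabla\omega/2\pi$ is odd and bounded. By \ref{s3}, $\nabla\hat\sigma$ is an odd diffeomorphism near $0$. We define polar coordinates there by $\nabla\hat\sigma(k)=ru$, with $r\in[0,r_0]$ and $u\in\Sph$. Since $v=\nabla\hat\sigma/(4\pi\omega)$,
\begin{equation}\label{polar}
v=r^\kappa c_1(r,u)\,u,\qquad |v|\,dk=c_2(r,u)\,r^{d+\kappa-1}dr\,du .
\end{equation}
Here $\kappa=1$ with pinning and $\kappa=0$ without. The functions $c_1,c_2$ are smooth, positive and even in $u$ on $[0,r_0]\times\Sph$. In particular, $v$ takes every direction in every neighborhood of $0$.

We use the variables $\zeta=\tilde\omega\star\beta$ and $\alpha$, both in $\ell^2(\Z^d)$. The wave function is $\phi=(\zeta+i\alpha)/\sqrt2$, so that $H=\sum_n|\phi_n|^2$.

\subsection{Control setting}

Let $\cV$ be the space of real sequences $f$ on $\Z^d$ such that
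\[
\sum_n|f_n|<\infty,\qquad\sum_n|n|^2f_n^2<\infty,\qquad\sum_nf_n=0 .
\]
For $f,g\in\cV$, let $f\wedge g$ be the matrix with entries $f_ng_{n'}-g_nf_{n'}$.

\begin{definition}\label{defcontrol}
Let $A=(A^1,\dots,A^J)$, where each $A^j$ is a finite sum of matrices $f\wedge g$ with $f,g\in\cV$. Set
\[
\hat A(k,k')=\sum_{n,n'}e^{-2\pi i(k\cdot n-k'\cdot n')}A_{n,n'}\in\C^J,\qquad K=|\hat A|^2,\qquad R(k)=\int_{\T^d}K(k,k')\,dk' .
\]
We call $A$ a \emph{control} if it is irreducible, in the sense that $K>0$ almost everywhere. The function $R$ is its \emph{rate}. The control has \emph{finite range} if only finitely many entries $A_{n,n'}$ are nonzero.
\end{definition}

Any nonzero finite family of finitely supported real antisymmetric matrices with zero row sums is a control, because $K$ is then a nonzero trigonometric polynomial. This includes the nonzero one-dimensional controls of \cite{HPTT}. For those, the transition kernel in \eqref{Boltz} is the even part of $K$ in $k'$.

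Let $A^j_n$ be the translate of $A^j$ by $n$. The vector field $\Lambda^j_n=(A^j_n\alpha)\cdot\nabla_\alpha$ annihilates the total momentum and the kinetic energy. We add $\sum_{j,n}(\Lambda_n^j)^2$ to the Hamiltonian generator. With independent Wiener processes $Y^j_n$, the controlled system is
\begin{equation}\label{system}
\begin{split}
d\zeta&=\tilde\omega\star\alpha\,dt,\\
d\alpha&=-\tilde\omega\star\zeta\,dt-\tilde R\star\alpha\,dt+\sqrt2\sum_{j,n}A^j_n\alpha\,dY^j_n .
\end{split}
\end{equation}
It contains no small parameter. The initial state is random, is independent of the noise, and depends on $\eps$. The energy profile is the measure
\[
E^\eps(t)=\eps^d\sum_{n\in\Z^d}\E_\eps|\phi_n(t)|^2\,\delta_{\eps n}.
\]
We assume:
\begin{enumerate}[label=($\mu$\arabic*)]
\item\label{m1} the measures $E^\eps(0)$ are finite and converge weakly, as $\eps\to0$, to a finite measure $T_0\neq0$;
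\item\label{m2} $\displaystyle\lim_{\eta\to0}\limsup_{\eps\to0}\ \eps^d\int_{\{R<\eta\}}\E_\eps|\hat\phi(k,0)|^2dk=0$.
\end{enumerate}
When $R$ vanishes only at $0$, \ref{m2} is the condition imposed in \cite{BOS,HPTT} on unpinned lattices. As an example, take independent centered $\phi_n(0)$ with variances $T_0(\eps n)$, where $T_0$ is a positive Schwartz function. The spectrum is then flat, and \ref{m1}, \ref{m2} hold for every control.

We next define the symbol of a control. Put
\[
\gamma(s)=\frac{s^2}{1+s^2},\qquad h(\rho,\delta)=\frac{\rho\,\delta^2}{\rho^2+\delta^2}=\rho\,\gamma(\delta/\rho),\qquad h(0,\delta)=0 .
\]
The function $h$ is homogeneous of degree one and $1$-Lipschitz in $\rho\ge0$, and
\begin{equation}\label{hbound}
h(\rho,\delta)\le\min\big(|\delta|/2,\ \delta^2/\rho\big).
\end{equation}
The function $\sqrt\gamma$ is even, and is increasing and concave on $[0,\infty)$, so it is subadditive. Let $L^2(R)$ be the complex space $L^2(\T^d,R\,dk)$, and set
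\[
\nabla_A\chi(k,k')=\hat A(k,k')\big(\chi(k')-\chi(k)\big),\qquad\partial\hat A=\frac1{2\pi}(\nabla_k+\nabla_{k'})\hat A .
\]

\begin{definition}
The \emph{symbol} of the control $A$ is $\Phi(\xi)=I_R(\xi)+\xi\cdot D\xi$, where
\begin{equation}\label{defsymbol}
I_R(\xi)=\int_{\T^d}h\big(R(k),v(k)\cdot\xi\big)\,dk,\qquad\xi\cdot D\xi=\frac12\inf_{\chi\in L^2(R)}\big\|\xi\cdot\partial\hat A+\nabla_A\chi\big\|^2 .
\end{equation}
\end{definition}

The infimum is a squared distance to a linear subspace of $L^2(\T^{2d};\C^J)$. Hence it is a nonnegative quadratic form in $\xi$.

\begin{definition}
Let $\Psi:\R^d\to[0,\infty)$ be continuous, let $\eps_j\to0$ and let $\tau_j>0$. We say that $A$ \emph{produces $\Psi$ along $(\eps_j,\tau_j)$} if, for all initial data satisfying \ref{m1}, \ref{m2} and all $t\ge0$, the measures $E^{\eps_j}(\tau_jt)$ converge weakly to the solution $T(t)$ of \eqref{heat}, defined by $\hat T(t)=e^{-t\Psi}\hat T_0$. We say that $A$ \emph{produces $\Psi$ on the time scale $\tau_\eps$} if this holds along $(\eps_j,\tau_{\eps_j})$ for every sequence $\eps_j\to0$.
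\end{definition}

\section{Main Results}

In all statements the lattice is scalar and satisfies \ref{s1}--\ref{s3}, and controls are those of Definition \ref{defcontrol}.

\subsection{The heat equation of a given control}

\begin{theorem}\label{thmhydro}
Let $A$ be a control with symbol $\Phi$, and assume \ref{m1}, \ref{m2}. Then, for every $\xi\in\R^d$,
\begin{equation}\label{hydro}
\lim_{\eps\to0}\ \sup_{t\ge0}\big|\hat E^\eps(t,\xi)-e^{-t\Phi(\eps\xi)}\hat T_0(\xi)\big|=0 .
\end{equation}
Consequently, $A$ produces a continuous function $\Psi$ along $(\eps_j,\tau_j)$ if and only if $\tau_j\Phi(\eps_j\xi)\to\Psi(\xi)$ for every $\xi$.
\end{theorem}

\begin{remark}\label{remFourier}
By monotone convergence, $\eps^{-2}\Phi(\eps\xi)\to\xi\cdot D\xi+\int(v\cdot\xi)^2R^{-1}dk$. So the ordinary heat equation holds on the time scale $\eps^{-2}$ if and only if $\int|v|^2R^{-1}dk<\infty$. For an unpinned chain no control achieves this, by Lemma \ref{lembasic}(c).
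\end{remark}

\subsection{Achievable heat equations}

Let $\cB$ be the set of functions
\begin{equation}\label{classB}
\Psi(\xi)=\xi\cdot Q\xi+\int_{\R^d\setminus\{0\}}\frac{(y\cdot\xi)^2}{1+(y\cdot\xi)^2}\,\nu(dy),
\end{equation}
where $Q$ is a nonnegative symmetric matrix and $\nu$ is a positive measure with $\int\min(1,|y|^2)\nu(dy)<\infty$. Since $\gamma(s)=\int_0^\infty(1-\cos rs)e^{-r}dr$, these are the exponents of the symmetric L\'evy processes whose jump measure is a mixture of exponential laws on rays. They form the symmetric part of the Goldie--Steutel--Bondesson class \cite{BMS}. For $d=1$ they are the functions $F(\xi^2)$ with $F$ a complete Bernstein function and $F(0+)=0$; see \cite{SSV}. Examples are $|\xi|^a$ for $0<a\le2$, $\sqrt{1+\xi^2}-1$ and $\log(1+\xi^2)$. The symbol $1-\cos\xi$ of the discrete Laplacian is not in $\cB$.

\begin{theorem}\label{thmall}
\leavevmode
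\begin{enumerate}[label=(\roman*)]
\item Let $A$ be a control, $\eps_j\to0$ and $\tau_j>0$. Suppose that $E^{\eps_j}(\tau_j)$ converges weakly for one family of initial data satisfying \ref{m1}, \ref{m2}. Then $A$ produces some $\Psi\in\cB$ along $(\eps_j,\tau_j)$.
\item There is a control $A=f\wedge g$, with $f$ and $g$ decaying faster than any power, that produces each $\Psi\in\cB$ along some sequence $(\eps_j,\tau_j)$ depending on $\Psi$.
\end{enumerate}
\end{theorem}

Part (ii) is an analogue, for heat conduction, of Doeblin's universal laws for sums of independent variables \cite[Chapter XVII]{Feller}. The next theorem concerns limits that hold without passing to a subsequence.

\begin{theorem}\label{thmstable}
Let $0<a<2$ and let $\Psi\not\equiv0$ be continuous. There is a control that produces $\Psi$ on the time scale $\eps^{-a}$ if and only if $a>1$ and
\begin{equation}\label{stable}
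\Psi(\xi)=\int_{\Sph}|u\cdot\xi|^a\,\mu(du)
\end{equation}
for a finite positive measure $\mu$.
\end{theorem}

\subsection{Finite-range controls}

The behavior in Theorem \ref{thmall}(ii) cannot occur at finite range.

\begin{theorem}\label{thmfinite}
Let $A$ be a finite-range control. Then
\begin{equation}\label{exponent}
a=\sup\Big\{s\in(0,2):\ \int_{\T^d}|v|^sR^{1-s}\,dk<\infty\Big\}
\end{equation}
is a rational number in $(1,2]$. There are an integer $m\ge0$ and a finite positive measure $\mu\ne0$ such that $A$ produces the symbol \eqref{stable} on the time scale $\eps^{-a}|\log\eps|^{-m}$.
\end{theorem}

The support of $\mu$ need not span $\R^d$, since transport may be slower in some directions. When $d=1$, let $p(k)$ be the integer such that $|v(k')|\asymp|k'-k|^{p(k)}$ for $k'$ near $k$. It is zero for all but finitely many $k$, and $p(0)=\kappa$.

\begin{proposition}\label{propfinite}
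\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $d=1$ and
\[
\mathcal E=\Big\{\frac{2n+1}{2n-p(k)}:\ k\in\T,\ n\in\N,\ n>p(k)\Big\}.
\]
Then $m=0$ for every finite-range control. The set of exponents of these controls is $\mathcal E\cup\{2\}$ if the chain is pinned, and $\mathcal E\cap(1,3/2]$ if it is unpinned.
\item Let $d\ge2$, let $n>d/2$ be an integer and let $a=1+d/(2n)$. Every symbol \eqref{stable} with $\mu\neq0$ finitely supported is produced on the time scale $\eps^{-a}$ by a finite-range control.
\end{enumerate}
\end{proposition}

For the pinned nearest-neighbor chain the exponents are $2,\frac53,\frac32,\frac75,\frac97,\frac54,\dots$. By (ii), a rational number $1+l/n\in(1,2)$ is an exponent for every lattice of dimension $2l$.

\begin{remark}
In dimension $d\ge2$, the models of \cite{BBO,HPTT} have vector-valued displacements and a scalar coupling. If independent copies of one of our controls act on the components, the components decouple. So every equation achieved above is also achieved for those lattices. Our necessary conditions are proved only for scalar displacements, and we do not treat noises that mix components.
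\end{remark}

\section{Conservation of energy and evolution of the correlations}

\subsection{Properties of a control}

Since the matrices $A^j$ are real and antisymmetric,
\begin{equation}\label{sym}
\hat A(k',k)=-\overline{\hat A(k,k')},\qquad\hat A(-k,-k')=\overline{\hat A(k,k')} .
\end{equation}
Thus $K$ is symmetric and $R$ is even. Irreducibility gives $R>0$ almost everywhere. In this section and the next, constants may depend on $\sigma$ and $A$.

\begin{lemma}\label{lembasic}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item The functions $\hat A$ and $\sqrt R$ are continuous and belong to $H^1$. Moreover $R(0)=0$ and $K(k,k')\le CR(k)R(k')$.
\item The operator $\nabla_A$ is bounded from $L^2(R)$ to $L^2$, and $\int R|f|^2\le C\|\nabla_Af\|^2$ whenever $\int Rf=0$. If $f_j\rightharpoonup0$ in $L^2(R)$ and $G\in L^2(\T^{2d};\C^J)$, then
\begin{equation}\label{split}
\|\nabla_Af_j+G\|^2=2\int R|f_j|^2+\|G\|^2+o(1).
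\end{equation}
\item As $\xi\to0$, we have $|\xi|^2=O(\Phi(\xi))$ and $\Phi(\xi)=o(|\xi|)$. If $d=1$ and the chain is unpinned, then $\xi^2=o(\Phi(\xi))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each $A^j$ is skew-adjoint and of finite rank, so
\[
\hat A^j(k,k')=\sum_l i\,s_{jl}\,u_{jl}(k)\overline{u_{jl}(k')} .
\]
The sum is finite, the $s_{jl}$ are nonzero real numbers, and for each $j$ the $u_{jl}$ are orthonormal. They are Fourier transforms of elements of $\cV+i\cV$. Hence they are continuous, belong to $H^1$ and vanish at $0$. Since $R=\sum_{j,l}s_{jl}^2|u_{jl}|^2$, the function $\sqrt R$ is the Euclidean norm of a continuous $H^1$ vector. The bound on $K$ is the Cauchy--Schwarz inequality.

(b) We have $\|\nabla_Af\|^2=2\langle(1-\mathsf K)f,f\rangle_{L^2(R)}$, where $\mathsf Kf=R^{-1}\int K(\cdot,k')f(k')dk'$. With respect to the finite measure $R\,dk$, the kernel of $\mathsf K$ is symmetric and, by (a), bounded. So $\mathsf K$ is self-adjoint and compact. Since $K>0$ almost everywhere, $1-\mathsf K$ vanishes only on constants. This gives the first two assertions. If $f_j\rightharpoonup0$, then $\mathsf Kf_j\to0$ and $\nabla_Af_j\rightharpoonup0$, which gives \eqref{split}.

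(c) For $|\xi|\le1$ we have $I_R(\xi)\ge c\int R\,(v\cdot\xi)^2dk$, and this form is positive definite by \eqref{polar}. The estimate $\Phi(\xi)=o(|\xi|)$ follows from \eqref{hbound} and dominated convergence. If $d=1$, then (a) gives $R(k)\le C|k|$. Without pinning, $|v|$ is bounded below near $0$, so $\int v^2R^{-1}dk=\infty$. Monotone convergence gives $I_R(\xi)/\xi^2\to\infty$.
\end{proof}

\subsection{The correlation equations}

Fix $\xi\in\R^d$ and set $k_\pm=k\pm\xi/4\pi$. We write $F_\pm(k)=F(k_\pm)$ for a function on $\T^d$, and $\hat A_\pm(k,k')=\hat A(k_\pm,k'_\pm)$. Then
\[
\widehat{A^j_n\alpha}(k_\pm)=\int e^{2\pi in\cdot(k'-k)}\hat A^j_\pm(k,k')\hat\alpha_\pm(k')\,dk' .
\]
Parseval's identity in $n$ gives
\begin{equation}\label{Ito}
\sum_{j,n}\widehat{A^j_n\alpha}(k_+)\overline{\widehat{A^j_n\alpha}(k_-)}=\int\big(\hat A_+\cdot\overline{\hat A_-}\big)(k,k')\,\hat\alpha_+(k')\overline{\hat\alpha_-(k')}\,dk' .
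\end{equation}
Taking $\xi=0$ and integrating, we find $\sum_{j,n}\|A^j_n\alpha\|^2=\int R|\hat\alpha|^2$. So \eqref{system} is a linear equation with bounded coefficients in $\ell^2\times\ell^2$, and it has a unique solution. By the same identity, antisymmetry and It\^o's formula, $\|\zeta\|^2+\|\alpha\|^2$ is almost surely constant.

Define the correlation vector
\[
Z=(U,P,X_1,X_2)=\frac{\eps^d}2\,\E_\eps\big(\hat\zeta_+\overline{\hat\zeta_-},\ \hat\alpha_+\overline{\hat\alpha_-},\ \hat\zeta_+\overline{\hat\alpha_-},\ \hat\alpha_+\overline{\hat\zeta_-}\big)\in L^1(\T^d;\C^4).
\]
By It\^o's formula and \eqref{Ito}, it solves the system $\dot Z=L_\xi Z$ given by
\begin{equation}\label{corr}
\begin{aligned}
\dot U&=\omega_-X_1+\omega_+X_2,&\qquad\dot X_1&=\omega_+P-\omega_-U-R_-X_1,\\
\dot P&=-\omega_+X_1-\omega_-X_2-SP,&\dot X_2&=\omega_-P-\omega_+U-R_+X_2,
\end{aligned}
\end{equation}
where
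\begin{equation}\label{defS}
SP(k)=(R_++R_-)(k)P(k)-2\int\big(\hat A_+\cdot\overline{\hat A_-}\big)(k,k')P(k')\,dk' .
\end{equation}
The operator $L_\xi$ is bounded on $L^1$ and on $L^2$. By \eqref{sym}, $S$ is self-adjoint on $L^2$, with quadratic form
\begin{equation}\label{defD}
\cD(P)=\iint\big|\hat A_+(k,k')P(k')-\hat A_-(k,k')P(k)\big|^2dk\,dk'\ge0 .
\end{equation}
The terms of \eqref{corr} containing $\omega_\pm$ form a real antisymmetric matrix. Hence $e^{tL_\xi}$ is a contraction semigroup on $L^2(\T^d;\C^4)$. Moreover,
\begin{equation}\label{adjoint}
L_\xi^*=\Theta L_\xi\Theta,\qquad\Theta=\diag(1,1,-1,-1).
\end{equation}
Let $\be$ be the constant vector $(1,1,0,0)$. If $Z$ is taken with the parameter $\eps\xi$, then
\begin{equation}\label{EZ}
\hat E^\eps(t,\xi)=\int(U+P)\,dk=\langle Z(t),\be\rangle .
\end{equation}

\section{Computation of the symbol}

The main estimate of the paper says that $\be$ is an approximate eigenvector of $L_\xi$.

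\begin{proposition}\label{propkey}
For every control, $\displaystyle\lim_{\xi\to0}\sup_{t\ge0}\big\|e^{tL_\xi}\be-e^{-t\Phi(\xi)}\be\big\|=0$. The same holds with $L^*_\xi$ in place of $L_\xi$.
\end{proposition}

It suffices to prove this along a subsequence of any given sequence $\xi\to0$ with $\xi\ne0$. All limits in this section are taken along such a sequence. Set $\lambda=\Phi(\xi)$. By Lemma \ref{lembasic}(c), $\lambda\to0$ and $|\xi|^2\le C\lambda$. So we may assume that
\begin{equation}\label{eta}
\xi/\sqrt\lambda\to\eta\in\R^d,\qquad\text{and hence}\qquad I_R(\xi)/\lambda\to1-\eta\cdot D\eta .
\end{equation}
Since $\hat A$ and $\sqrt R$ belong to $H^1$, we have the $L^2$ limits
\begin{equation}\label{quot}
\frac{\hat A_\pm-\hat A}{\sqrt\lambda}\to\pm\frac12\,\eta\cdot\partial\hat A,\qquad\Omega:=\frac{|\sqrt{R_+}-\sqrt R|+|\sqrt{R_-}-\sqrt R|}{\sqrt\lambda}\to\frac{|\eta\cdot\nabla\sqrt R|}{2\pi}.
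\end{equation}
We will often use the following elementary fact: the product of an $L^2$-convergent sequence and a uniformly bounded sequence that tends to $0$ in measure tends to $0$ in $L^2$. In particular, if $P=P_\xi$ is uniformly bounded and tends in measure to a constant $c$, then
\begin{equation}\label{expand}
\frac{\hat A_+P(k')-\hat A_-P(k)}{\sqrt\lambda}=\frac{\nabla_AP}{\sqrt\lambda}+c\,\eta\cdot\partial\hat A+o(1)\qquad\text{in }L^2 .
\end{equation}

\subsection{Reduction to a variational problem}

Let $Z=2\lambda(\lambda-L_\xi)^{-1}\be$. Then $(L_\xi+\lambda)Z=2\lambda(Z-\be)$, so that
\[
\|e^{tL_\xi}Z-e^{-\lambda t}Z\|=\Big\|\int_0^te^{-\lambda(t-s)}e^{sL_\xi}(L_\xi+\lambda)Z\,ds\Big\|\le2\|Z-\be\| .
\]
The supremum in Proposition \ref{propkey} is therefore at most $4\|Z-\be\|$. By \eqref{adjoint} and $\Theta\be=\be$, it is the same for $L_\xi^*$. It remains to show that $Z\to\be$ in $L^2$.

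Put $\Gamma_\pm=\lambda+R_\pm$. For $z=(U,P)\in L^2(\T^d;\C^2)$, define
\begin{align*}
Wz&=\Big(\frac{\omega_+P-\omega_-U}{\Gamma_-},\ \frac{\omega_-P-\omega_+U}{\Gamma_+}\Big),\\
\cQ(z)&=\int\Big(\frac{|\omega_+P-\omega_-U|^2}{\Gamma_-}+\frac{|\omega_-P-\omega_+U|^2}{\Gamma_+}\Big)dk+\cD(P),\\
\cF(z)&=\|z\|^2+\lambda^{-1}\cQ(z)-4\re\int(U+P)\,dk .
\end{align*}
The last two components of the equation $(\lambda-L_\xi)Z=2\lambda\be$ say that $Z=(z,Wz)$. The first two are then the Euler--Lagrange equation of $\cF$, so $z$ is the minimizer of $\cF$. Since $\cQ(\cdot)\ge\lambda\|W\cdot\|^2$, every $z^\circ$ satisfies
\begin{equation}\label{gap}
\|(z^\circ,Wz^\circ)-Z\|^2\le\|z^\circ-z\|^2+\lambda^{-1}\cQ(z^\circ-z)=\cF(z^\circ)-\cF(z).
\end{equation}

\subsection{The effective potential}

Define
\[
\delta=\frac{\omega_+^2-\omega_-^2}{\sqrt{2(\omega_+^2+\omega_-^2)}},\qquad\Gamma=\frac{\omega_+^2\Gamma_-+\omega_-^2\Gamma_+}{\omega_+^2+\omega_-^2},\qquad V=\frac{\delta^2}\Gamma,\qquad\theta=\frac{\omega_+\omega_-(\Gamma_++\Gamma_-)}{\omega_+^2\Gamma_-+\omega_-^2\Gamma_+}.
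\]
For fixed $P$, the integrand in $\cQ$ is smallest at $U=\theta P$. At that point
\[
W(\theta P,P)=\frac{(\omega_+^2-\omega_-^2)P}{\omega_+^2\Gamma_-+\omega_-^2\Gamma_+}\,(\omega_+,-\omega_-).
\]
Consequently,
\begin{equation}\label{minU}
\cQ(U,P)\ge\cQ(\theta P,P)=2\int V|P|^2+\cD(P),\qquad|W(\theta P,P)|^2=\frac{2V|P|^2}\Gamma .
\end{equation}
Since $\Gamma$ lies between $\Gamma_-$ and $\Gamma_+$, and $\Gamma_\pm\ge\lambda$, we also have
\begin{equation}\label{ratios}
|\sqrt\Gamma-\sqrt R|\le\sqrt\lambda\,(1+\Omega),\qquad\frac R\Gamma\le(2+\Omega)^2,\qquad0\le\theta\le\frac{\Gamma_++\Gamma_-}{2\sqrt{\Gamma_+\Gamma_-}}\le1+\Omega .
\end{equation}

\begin{lemma}\label{lemV}
We have $0\le V\le C$ and $V/\sqrt\lambda\to0$ almost everywhere. Moreover,
\begin{equation}\label{Vlimit}
\frac1\lambda\int\frac{RV}{R+V}\,dk\to1-\eta\cdot D\eta .
\end{equation}
\end{lemma}

\begin{proof}
The first two assertions follow from $|\delta|\le|\omega_+-\omega_-|\le C|\xi|\le C\sqrt\lambda$, from $\Gamma\ge\lambda$, and from $\Gamma\to R>0$ almost everywhere. For \eqref{Vlimit}, let $H_0,H_1,H_2\ge0$ be defined by
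\[
H_0^2=\frac{RV}{R+V}=\frac{R\delta^2}{R\Gamma+\delta^2},\qquad H_1^2=h(R,\delta),\qquad H_2^2=h(R,v\cdot\xi).
\]
Since $\|H_2\|^2=I_R(\xi)$, by \eqref{eta} it suffices to show that $\|H_0-H_1\|$ and $\|H_1-H_2\|$ are $o(\sqrt\lambda)$.

Where $H_1\neq0$, the ratio $H_0/H_1$ lies between $1$ and $\sqrt{R/\Gamma}$. With \eqref{ratios}, this gives
\[
|H_0-H_1|\le|\sqrt\Gamma-\sqrt R|\,\frac{\max(H_0,H_1)}{\sqrt R}\le\sqrt\lambda\,(1+\Omega)\,\frac{|\delta|}{\sqrt{R\min(R,\Gamma)+\delta^2}} .
\]
The last fraction is at most $1$ and tends to $0$ almost everywhere. Hence $\|H_0-H_1\|=o(\sqrt\lambda)$.

By subadditivity of $\sqrt\gamma$ and \eqref{hbound}, $|H_1-H_2|^2\le h(R,\delta-v\cdot\xi)\le|\delta-v\cdot\xi|$. Taylor's formula and \ref{s1}--\ref{s3} give
\[
\hat\sigma_+-\hat\sigma_-=2\omega\,v\cdot\xi+O(|\xi|^3),\qquad\hat\sigma_++\hat\sigma_-=2\hat\sigma+O(|\xi|^2),\qquad\hat\sigma_++\hat\sigma_-\asymp\hat\sigma+|\xi|^2 .
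\]
It follows that
\[
|\delta-v\cdot\xi|\le|v\cdot\xi|\,\bigg|\sqrt{\frac{2\hat\sigma}{\hat\sigma_++\hat\sigma_-}}-1\bigg|+\frac{C|\xi|^3}{\sqrt{\hat\sigma+|\xi|^2}}\le\frac{C|\xi|^3}{\hat\sigma+|\xi|^2}.
\]
The integral of the right side is $o(|\xi|^2)$ if the lattice is pinned or $d\ge2$. For an unpinned chain it is $O(\xi^2)$. By Lemma \ref{lembasic}(c), it is $o(\lambda)$ in all cases.
\end{proof}

\subsection{The upper bound}

\begin{lemma}\label{lemupper}
For every $\epsilon_0>0$ there are $z^\circ=z^\circ_\xi$ such that $(z^\circ,Wz^\circ)\to\be$ in $L^2$ and $\limsup\cF(z^\circ)\le-4+\epsilon_0$.
\end{lemma}

\begin{proof}
Bounded functions are dense in $L^2(R)$. So there is a bounded $\chi$ with
\[
\|\eta\cdot\partial\hat A+\nabla_A\chi\|^2\le2\eta\cdot D\eta+\epsilon_0 .
\]
Set
\[
P_0=\frac R{R+V},\qquad P=P_0+\sqrt\lambda\,\chi,\qquad z^\circ=(\theta P,P).
\]
The function $P$ is uniformly bounded, and $P$ and $\theta$ tend to $1$ almost everywhere. By \eqref{quot} and \eqref{ratios}, $\theta^2$ is uniformly integrable. Thus $z^\circ\to(1,1)$ in $L^2$. Since $VP_0=R(1-P_0)$, \eqref{minU} and \eqref{ratios} give
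\[
|Wz^\circ|^2\le4(2+\Omega)^2(1-P_0)+4V|\chi|^2 .
\]
Hence $Wz^\circ\to0$ in $L^2$.

Let $f=(P_0-1)/\sqrt\lambda$. We have the identity
\begin{equation}\label{ident}
\frac1\lambda VP_0^2+Rf^2=\frac1\lambda\,\frac{RV}{R+V}.
\end{equation}
By Lemma \ref{lemV}, $f$ is bounded in $L^2(R)$ and tends to $0$ almost everywhere. So $f\rightharpoonup0$ in $L^2(R)$. From \eqref{expand} and \eqref{split},
\[
\lambda^{-1}\cD(P)=2\int Rf^2+\|\eta\cdot\partial\hat A+\nabla_A\chi\|^2+o(1).
\]
Also $\lambda^{-1}\int V|P|^2=\lambda^{-1}\int VP_0^2+o(1)$, because $\int V|\chi|^2\to0$. Combining these with \eqref{minU}, \eqref{ident} and \eqref{Vlimit}, we obtain $\limsup\lambda^{-1}\cQ(z^\circ)\le2+\epsilon_0$. Therefore $\limsup\cF(z^\circ)\le2+(2+\epsilon_0)-8$.
\end{proof}

\subsection{The lower bound}

\begin{lemma}\label{lemlower}
Along a subsequence, the minimizer $z=(U,P)$ satisfies $\liminf\cF(z)\ge-4$.
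\end{lemma}

\begin{proof}
\emph{Step 1: convergence to a constant.} From $\cF(z)\le\cF(0)=0$ we get $\|z\|\le C$ and $\cQ(z)\le C\lambda$. Since $\hat A_\pm\to\hat A$ and $\omega_\pm\to\omega$ uniformly, it follows that $\nabla_AP\to0$ and $\omega(P-U)\to0$ in $L^2$. As $K>0$ almost everywhere, $P(k')-P(k)\to0$ in measure on $\T^{2d}$. Being bounded in $L^2$, it tends to $0$ in $L^1$, and so does $P-\int P$. Along a subsequence, therefore, $z\to(c,c)$ in measure and weakly in $L^2$, for some $c\in\C$. We will prove that
\begin{equation}\label{goal}
\liminf\lambda^{-1}\cQ(z)\ge2|c|^2 .
\end{equation}
This gives $\liminf\cF(z)\ge4|c|^2-8\re c\ge-4$.

\emph{Step 2: truncation.} Let $M=|c|+1$, and let $\Pi$ be the projection of $\C$ onto the disc $\{|x|\le M\}$. For $b,b'\in\C^J$ and $x,x'\in\C$,
\begin{equation}\label{trunc}
|b'\,\Pi x'-b\,\Pi x|\le|b'x'-bx|+2M|b'-b| .
\end{equation}
To see this, assume by symmetry that $|x|\le|x'|$, and let $s=\min(1,M/|x|)$. Then $\Pi x=\Pi(sx)$ and $\Pi x'=\Pi(sx')$. Since $\Pi$ is $1$-Lipschitz,
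\[
|b'|\,|\Pi x'-\Pi x|\le s\,|b'(x'-x)|\le|b'x'-bx|+M|b'-b| .
\]
Adding $|(b'-b)\Pi x|\le M|b'-b|$ gives \eqref{trunc}.

Put $P_M=\Pi P$. The integrands of $\cD(P_M)$ and $\cD(P)$ agree outside a set whose measure tends to $0$. On that set we use \eqref{trunc} and \eqref{quot}, and obtain $\cD(P_M)^{1/2}\le\cD(P)^{1/2}+o(\sqrt\lambda)$. Since $|P_M|\le|P|$, \eqref{minU} gives
\begin{equation}\label{Qlow}
\cQ(z)\ge2\int V|P_M|^2+\cD(P_M)-o(\lambda).
\end{equation}

\emph{Step 3: the two parts of the symbol.} Let $c_\xi=\int RP_M/\int R$, so that $c_\xi\to c$, and put $f=(P_M-c_\xi)/\sqrt\lambda$. By \eqref{expand} and the bound $\cD(P_M)\le C\lambda$, $\nabla_Af$ is bounded in $L^2$. By Lemma \ref{lembasic}(b), $f$ is bounded in $L^2(R)$. We pass to a subsequence along which $f\rightharpoonup\chi$. Then \eqref{expand}, \eqref{split} and the definition of $D$ give
\begin{align*}
\lambda^{-1}\cD(P_M)&=2\int R|f-\chi|^2+\|c\,\eta\cdot\partial\hat A+\nabla_A\chi\|^2+o(1)\\
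&\ge2\int R|f-\chi|^2+2|c|^2\,\eta\cdot D\eta+o(1).
\end{align*}
The inequality $V|x|^2+R|y|^2\ge\frac{RV}{R+V}|x-y|^2$ yields
\[
\lambda^{-1}V|P_M|^2+R|f-\chi|^2\ge\frac{RV}{R+V}\,\Big|\frac{c_\xi}{\sqrt\lambda}+\chi\Big|^2 .
\]
We have $\int\frac{RV}{R+V}|\chi|^2\to0$ by dominated convergence, since the integrand is at most $R|\chi|^2$. So by \eqref{Vlimit} the integral of the right side tends to $|c|^2(1-\eta\cdot D\eta)$. Inserting these bounds in \eqref{Qlow} proves \eqref{goal}.
\end{proof}

Lemmas \ref{lemupper} and \ref{lemlower}, together with \eqref{gap}, give $\limsup\|Z-\be\|^2\le\epsilon_0$ along the subsequence, for every $\epsilon_0>0$. This proves Proposition \ref{propkey}.

\section{Proofs of the main results}

\subsection{Proof of Theorem \ref{thmhydro}}

For $\xi=0$, \eqref{hydro} follows from conservation of energy. Fix $\xi\ne0$. Write $L=L_{\eps\xi}$ and $\lambda=\Phi(\eps\xi)$, and let $Z(t)$ be the correlation vector in \eqref{EZ}. Conservation of energy gives $\|Z(t)\|_{L^1}\le C$. Proposition \ref{propkey} requires an $L^2$ bound, which the first collision will provide.

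Write $L=L^0+G$, where $G$ is the integral term coming from \eqref{defS}. Then $G$ is bounded from $L^1$ to $L^\infty$, uniformly in $\eps$, and $e^{tL^0}$ is multiplication by a matrix of norm at most $1$. Fix $s>0$. Duhamel's formula gives
\[
Z(s)=Z_1+Z_2,\qquad Z_1=e^{sL^0}Z(0),\qquad\|Z_2\|_{L^\infty}\le Cs .
\]
The vector $Z_1$ is the correlation vector of the state obtained by multiplying $(\hat\zeta,\hat\alpha)(k,0)$ by the contraction
\[
\exp\left[s\begin{pmatrix}0&\omega(k)\\-\omega(k)&-R(k)\end{pmatrix}\right].
\]
Let $\vartheta_{\eps,s}$ be $\eps^d$ times the mean energy of that state. For $\eta>0$, the set $\{R\ge\eta\}$ is compact and does not contain $0$, so $\omega$ and $R$ are positive on it. The contraction therefore tends to $0$ uniformly on this set as $s\to\infty$. Since $|\hat\zeta(k)|^2+|\hat\alpha(k)|^2=|\hat\phi(k)|^2+|\hat\phi(-k)|^2$ and $R$ is even, \ref{m2} gives
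\begin{equation}\label{vartheta}
\lim_{s\to\infty}\limsup_{\eps\to0}\vartheta_{\eps,s}=0 .
\end{equation}
Starting \eqref{system} from that state and using conservation of energy, we find $|\langle e^{tL}Z_1,\be\rangle|\le\vartheta_{\eps,s}$ for all $t\ge0$.

By Proposition \ref{propkey} for $L^*$, we have $\langle e^{tL}Z_2,\be\rangle=e^{-t\lambda}\langle Z_2,\be\rangle+o(1)$ as $\eps\to0$, uniformly in $t\ge0$. Hence
\[
\sup_{t\ge s}\big|\hat E^\eps(t,\xi)-e^{-(t-s)\lambda}\hat E^\eps(s,\xi)\big|\le2\vartheta_{\eps,s}+o(1).
\]
For $t\le s$ we have $|\hat E^\eps(t,\xi)-\hat E^\eps(0,\xi)|\le Cs\|L^*\be\|_{L^\infty}$. This tends to $0$ by \eqref{corr}, \eqref{defS} and the continuity of $\omega$ and $\hat A$. Finally, $e^{-s\lambda}\to1$ and $\hat E^\eps(0,\xi)\to\hat T_0(\xi)$. Letting $\eps\to0$ and then $s\to\infty$ proves \eqref{hydro}.

If $\tau_j\Phi(\eps_j\,\cdot)\to\Psi$ with $\Psi$ continuous, then $A$ produces $\Psi$ by \eqref{hydro} and L\'evy's continuity theorem. For the converse, apply \eqref{hydro} with a Gaussian profile $T_0$, for which $\hat T_0$ has no zeros.\qed

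\subsection{Controls with a prescribed rate}

\begin{lemma}\label{lemrate}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $\varphi$ be the Fourier transform of an element of $\cV$, with $\varphi\ne0$ almost everywhere. Then $|\varphi|^2$ is the rate of a control $f\wedge g$. If $\varphi$ is smooth, $f$ and $g$ decay faster than any power.
\item Let $R\not\equiv0$ be a finite sum of squared moduli of trigonometric polynomials. If $R$ is even and $R(0)=0$, then $R$ is the rate of a finite-range control.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $f\in\cV$ and $g_n=f_{n-e_1}$. For $A=f\wedge g$ we compute
\[
K(k,k')=2|\hat f(k)|^2|\hat f(k')|^2\big(1-\cos2\pi(k_1+k'_1)\big),\qquad R(k)=2|\hat f(k)|^2(m_0-m_1\cos2\pi k_1),
\]
where $m_0=\int|\hat f|^2$ and $m_1=\int|\hat f|^2\cos2\pi k_1$. The continuous function
\[
s\mapsto\int|\varphi|^2\,\frac{\cos2\pi k_1-s}{1-s\cos2\pi k_1}\,dk
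\]
tends to $\mp\|\varphi\|^2$ as $s\to\pm1$, because the fraction is bounded by $1$. So it has a zero $s\in(-1,1)$. Take $\hat f=c\,\varphi\,(1-s\cos2\pi k_1)^{-1/2}$ with $c>0$. The multiplier is smooth and even, so $f\in\cV$. We have $K>0$ almost everywhere and $m_1=sm_0$. Thus $R=2m_0c^2|\varphi|^2$, and we choose $c$ so that $2m_0c^2=1$.

(b) Write $R=\sum_j|\hat f^j|^2$ with $f^j$ finitely supported and nonzero. We have
\[
|\hat f(k)|^2+|\hat f(-k)|^2=2|\widehat{\re f}(k)|^2+2|\widehat{\im f}(k)|^2 .
\]
Since $R$ is even, we may therefore take the $f^j$ real. They belong to $\cV$ because $R(0)=0$. Let $g^j$ be a translate of $f^j$ whose support is disjoint from that of $f^j$. Then $A^j=(f^j\wedge g^j)/(\sqrt2\,\|f^j\|)$ contributes exactly $|\hat f^j|^2$ to the rate.
\end{proof}

\subsection{Proof of Theorem \ref{thmall}}

Write $y=\ell u$ in \eqref{classB}, and represent $Q$ by masses at $\ell=0$. We see that $\cB$ consists of the functions
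\begin{equation}\label{Brep}
\Psi(\xi)=\int_{[0,\infty)\times\Sph}G_\xi(\ell,u)\,\varpi(d\ell,du),\qquad G_\xi(\ell,u)=\frac{(1+\ell^2)(u\cdot\xi)^2}{1+\ell^2(u\cdot\xi)^2},
\end{equation}
with $\varpi$ a finite positive measure. The function $G_\xi$ is continuous and bounded by $\max(1,|\xi|^2)$. Hence the elements of $\cB$ are continuous, and weak convergence of $\varpi$ implies pointwise convergence of $\Psi$.

For every control and all $\eps,\tau>0$, the function $\tau\Phi(\eps\,\cdot)$ belongs to $\cB$. Indeed, in \eqref{classB} we take for $\nu$ the image of $\tau R\,dk$ under $k\mapsto\eps v/R$.

\begin{lemma}\label{lemclosed}
Let $\Psi_j\in\cB$ converge pointwise, on a ball centered at $0$, to a finite function $\Psi_\infty$. Suppose that $\Psi_\infty(se_i)\to0$ as $s\downarrow0$, for each $i$. Then $\Psi_j$ converges pointwise on $\R^d$ to an element of $\cB$.
\end{lemma}

\begin{proof}
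Let $\varpi_j$ represent $\Psi_j$, and let $0<s\le1$. Since $\max_iu_i^2\ge1/d$, the sum $\sum_iG_{se_i}(\ell,u)$ is at least $s^2/d$ everywhere, and at least $1/2$ for $\ell\ge\sqrt d/s$. So the masses of the $\varpi_j$ are bounded, and for small $s$,
\[
\limsup_j\varpi_j\big(\ell\ge\sqrt d/s\big)\le2\sum_i\Psi_\infty(se_i).
\]
Thus $(\varpi_j)$ is tight, and every subsequence of $(\Psi_j)$ has a further subsequence that converges pointwise to some $\Psi\in\cB$. All these limits agree on the ball. By \eqref{Brep}, $s\mapsto\Psi(s\xi)$ extends holomorphically to the sector $|\arg s|<\pi/4$. So the limits agree everywhere.
\end{proof}

\subsubsection{Proof of (i)}
Let $T_1$ be the weak limit and put $\Psi_j=\tau_j\Phi(\eps_j\,\cdot)$. By \eqref{hydro}, $e^{-\Psi_j}\hat T_0\to\hat T_1$. Near the origin, $\hat T_1/\hat T_0$ is continuous, and it equals $1$ at $0$. So on a ball $\Psi_j$ converges to a continuous function vanishing at $0$. We conclude by Lemma \ref{lemclosed} and Theorem \ref{thmhydro}.

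\subsubsection{Proof of (ii)}
Let $\Psi_1,\Psi_2,\dots$ enumerate the finite sums $\sum_lb_l\,\gamma(y_l\cdot\xi)$ with $b_l>0$ rational and $y_l\in\mathbb Q^d\setminus\{0\}$. Their measures in \eqref{Brep} are weakly dense. So every element of $\cB$ is the pointwise limit of a sequence of these sums.

Let $\cX_0$ be the set of smooth, even, nonnegative functions on $\T^d$ that vanish near $0$. Let $\cX$ be its closure in $C^\infty(\T^d)$, which is a complete metric space. For $i,n\ge1$, let $O_{i,n}$ be the set of $\varphi\in\cX$ that are positive on $\{|k|\ge1/n\}$ and for which there exist $\eps,\tau>0$ with
\begin{equation}\label{Oin}
\eps<\frac1n,\qquad\tau\eps^2<\frac1n,\qquad\sup_{|\xi|\le n}\big|\tau I_{\varphi^2}(\eps\xi)-\Psi_i(\xi)\big|<\frac1n .
\end{equation}
This set is open, because $h$ is Lipschitz in its first variable.

We show that $O_{i,n}$ is dense. Let $\varphi_0\in\cX_0$, let $\mathcal N=\{\varphi_0=0\}$, and write $\Psi_i=\sum_lb_l\gamma(y_l\cdot\xi)$. By \eqref{polar}, there are pairwise distinct nonzero points $\pm k^l$ in the interior of $\mathcal N$, and numbers $\rho_l>0$, such that $v(k^l)=\rho_ly_l$. For small $s>0$, take two equal balls centered at $\pm k^l$, of total volume $sb_l/\rho_l$. Let $\psi$ equal $\sqrt{\rho_l}$ on these balls, for each $l$, and $0$ elsewhere. Then
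\begin{equation}\label{step}
\sup_{|\xi|\le n}\Big|\frac1s\int_{\mathcal N}h(\psi^2,v\cdot\xi)\,dk-\Psi_i(\xi)\Big|
\end{equation}
tends to $0$ with $s$. Fix $s$ such that \eqref{step} is less than $1/n$. This remains true if we replace $\psi$ by a function that is close enough to it in $L^2$. So we may assume that $\psi\in\cX_0$ and that $\psi>0$ on $\{|k|\ge1/n\}$.

Put $\varphi_\eps=\varphi_0+\sqrt\eps\,\psi$ and $\tau=1/(s\eps)$. By homogeneity of $h$,
\[
\tau I_{\varphi_\eps^2}(\eps\xi)=\frac1s\int_{\mathcal N}h(\psi^2,v\cdot\xi)\,dk+\frac1s\int_{\{\varphi_0>0\}}h\big(\varphi_\eps^2/\eps,v\cdot\xi\big)\,dk .
\]
By \eqref{hbound} and dominated convergence, the last term tends to $0$ as $\eps\to0$, uniformly for $|\xi|\le n$. Thus $\varphi_\eps\in O_{i,n}$ for small $\eps$, and $\varphi_\eps\to\varphi_0$ in $C^\infty$. This proves density.

By Baire's theorem there is $\varphi\in\bigcap_{i,n}O_{i,n}$. It is smooth and even, and it vanishes exactly at $0$. Let $A$ be the control with rate $\varphi^2$ given by Lemma \ref{lemrate}(a). Given $\Psi\in\cB$, choose $i_n$ such that $\Psi_{i_n}\to\Psi$ pointwise. Take $(\eps_n,\tau_n)$ satisfying \eqref{Oin} with $i=i_n$. Since $\tau_n\eps_n^2\to0$, the matrix $D$ does not contribute, and $\tau_n\Phi(\eps_n\xi)\to\Psi(\xi)$. Theorem \ref{thmhydro} completes the proof.\qed

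\subsection{Proof of Theorem \ref{thmstable}}

\subsubsection{Necessity}
By Theorem \ref{thmhydro}, $\Psi=\lim\eps^{-a}\Phi(\eps\,\cdot)$. So $\Psi$ is homogeneous of degree $a$, and Lemma \ref{lembasic}(c) forces $a>1$. By Lemma \ref{lemclosed}, $\Psi\in\cB$. Hence $e^{-\Psi}$ is the characteristic function of a symmetric $a$-stable law. The exponent of every such law, for $0<a\le2$, has the form \eqref{stable}; see \cite[\S14]{Sato}.

\subsubsection{Construction of the rate}
Let $1<a<2$ and $\mu\ne0$. We may assume that $\mu$ is symmetric. We regularize it by the Poisson kernel of the ball: for $t\ge2$, set
\[
q(t,u)=\int_{\Sph}\frac{1-\varrho^2}{|\varrho u-u'|^d}\,\mu(du'),\qquad\varrho=1-\frac1t .
\]
The function $q$ is smooth and even in $u$. The measures $q(t,u)\,du$ have the same mass as $\mu$ and converge weakly to $\mu$ as $t\to\infty$. (If $d=1$, then $q$ is constant.) Since $1/t\le|\varrho u-u'|\le2$, we have
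\begin{equation}\label{qbounds}
|\log q|\le C\log t,\qquad|\partial_t\log q|\le C/t,
\end{equation}
and each derivative of $q$ in $(t,u)$ is bounded by a constant times a power of $t$.

Use the coordinates \eqref{polar} with $r=e^{-t}$. Define
\[
b=\frac{d+\kappa}{a-1},\qquad C_a=\int_0^\infty\frac{\gamma(s)}{s^{1+a}}\,ds,\qquad w=\Big(\frac{b\,q(t,u)}{C_a\,c_2(0,u)}\Big)^{1/(a-1)},\qquad\ell=e^{bt}w .
\]
Let $R$ be even, smooth and positive on $\T^d\setminus\{0\}$, and equal to $|v|/\ell$ near $0$. Thus $\ell$ is the mean free path.

Near $0$ we have $\sqrt R=r^{(b+\kappa)/2}\sqrt{c_1/w}$, and $b>d$. Fix $b'$ with $d/2<b'<(b+\kappa)/2$. Powers of $t$ are logarithms of $r$, so the derivatives of $\sqrt R$ of order $N$ are $O(|k|^{b'-N})$. In a smooth dyadic decomposition, the piece supported in $|k|\asymp2^{-j}$ then has Fourier coefficients bounded by $C_N2^{-j(d+b')}(1+2^{-j}|n|)^{-N}$. Summing over $j$, the Fourier coefficients of $\sqrt R$ are $O(|n|^{-d-b'})$. They belong to $\cV$, because $2b'>d\ge2-d$ and $R(0)=0$. By Lemma \ref{lemrate}(a), $R$ is the rate of a control.

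\subsubsection{Computation of the limit}
By \eqref{polar} and the identity $e^{-(d+\kappa)t}=(w/\ell)^{a-1}$, we have near $0$
\[
R\,dk=c_2(r,u)\,w^{a-1}\ell^{-a}\,dt\,du .
\]
By \eqref{qbounds}, $\partial_t\log\ell=b+O(1/t)$. So for large $\ell_0$, the pairs $(\ell,u)\in[\ell_0,\infty)\times\Sph$ are coordinates on a punctured neighborhood of $0$. Put $t_\ell=b^{-1}\log\ell$. Then \eqref{qbounds} gives $t=t_\ell+O(\log t_\ell)$, and hence $q(t,u)/q(t_\ell,u)\to1$ uniformly in $u$. Therefore
\[
R\,dk=\big(1+\epsilon(\ell,u)\big)\,C_a^{-1}\,q(t_\ell,u)\,\ell^{-1-a}\,d\ell\,du,
\]
where $\epsilon$ is bounded and tends to $0$ as $\ell\to\infty$, uniformly in $u$.

Outside this neighborhood $R$ is bounded below. That region, like the matrix $D$, contributes $O(\eps^2)$ to $\Phi(\eps\xi)$. Inside it, $v/R=\ell u$. With $s=\eps\ell$ we obtain
\[
\eps^{-a}\Phi(\eps\xi)=\frac1{C_a}\int_{\eps\ell_0}^\infty\int_{\Sph}\big(1+\epsilon(s/\eps,u)\big)\,\gamma(s\,u\cdot\xi)\,q(t_{s/\eps},u)\,du\,\frac{ds}{s^{1+a}}+O(\eps^{2-a}).
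\]
The inner integral is at most $C\min(1,s^2|\xi|^2)$, and it tends to $\int\gamma(s\,u\cdot\xi)\mu(du)$. By dominated convergence, the limit is \eqref{stable}. We conclude by Theorem \ref{thmhydro}.\qed

\subsection{Proof of Theorem \ref{thmfinite}}

We use two facts about globally subanalytic functions. These are the functions definable in the real field with restricted analytic functions.
\begin{enumerate}[label=(S\arabic*)]
\item\label{S1} Let $F(x,y)$ be globally subanalytic and integrable in $y$ for every $x$. Then $\int F(x,y)\,dy$ is a polynomial in finitely many globally subanalytic functions of $x$ and logarithms of positive such functions. See \cite{CLR} and \cite[Theorem 1.3]{CM}.
\item\label{S2} A globally subanalytic function of one variable is given, for small $x>0$, by a convergent Puiseux series $\sum_{j\ge j_0}c_jx^{j/N}$. See \cite{vdD}.
\end{enumerate}

Fix $\xi\ne0$. The functions $R$ and $\hat\sigma$ are real analytic, and
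\[
h(R,\eps\,v\cdot\xi)=\frac{\eps^2R\,(\xi\cdot\nabla\hat\sigma)^2}{16\pi^2\hat\sigma R^2+\eps^2(\xi\cdot\nabla\hat\sigma)^2},
\]
with value $0$ where the denominator vanishes. This is a bounded, globally subanalytic function of $(\eps,k)\in(0,1)\times[-\frac12,\frac12]^d$. The logarithm of a positive convergent Puiseux series is a multiple of $\log\eps$ plus a convergent Puiseux series. So by \ref{S1} and \ref{S2}, for small $\eps$, $\Phi(\eps\xi)$ is a polynomial in $\log\eps$ whose coefficients are convergent Puiseux series. Since it is positive,
\begin{equation}\label{asym}
\Phi(\eps\xi)\sim C(\xi)\,\eps^{a(\xi)}|\log\eps|^{m(\xi)},
\end{equation}
with $C(\xi)>0$, $a(\xi)$ rational and $m(\xi)$ a nonnegative integer.

Let $\eps^a|\log\eps|^m=1/\tau_\eps$ be the asymptotically largest of these orders for $\xi=e_1,\dots,e_d$. Lemma \ref{lembasic}(c) and $m\ge0$ give $1<a\le2$. Subadditivity of $\sqrt\gamma$ and the bound $\gamma(xs)\le\max(1,x^2)\gamma(s)$ give
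\[
\Phi(\eps\xi)\le d\,\max(1,|\xi|^2)\sum_i\Phi(\eps e_i).
\]
Together with \eqref{asym}, this shows that $\Psi(\xi)=\lim\tau_\eps\Phi(\eps\xi)$ exists and is finite for every $\xi$. The function $\Psi$ is not identically zero and is homogeneous of degree $a$. By Lemma \ref{lemclosed} it belongs to $\cB$, and so it has the form \eqref{stable}. By Theorem \ref{thmhydro}, $A$ produces $\Psi$ on the time scale $\tau_\eps$.

It remains to identify $a$. For $0<s<2$, Tonelli's theorem gives
\[
\int_0^\infty\sum_iI_R(\eps e_i)\,\frac{d\eps}{\eps^{1+s}}=C_s\sum_i\int_{\T^d}|v_i|^sR^{1-s}\,dk .
\]
The function $I_R$ is bounded and differs from $\Phi$ by a quadratic form. So the left side is finite exactly when $s<a$. This proves \eqref{exponent}.\qed

\subsection{Proof of Proposition \ref{propfinite}}

For $k^0\in\T^d$, let $\Sigma_{k^0}(k)=\sum_{i=1}^d\sin^2\pi(k_i-k^0_i)$. It is a sum of squared moduli of trigonometric polynomials. It vanishes only at $k^0$, where it is equivalent to $\pi^2|k-k^0|^2$.

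(i) The rate has finitely many zeros, each of even order. Let $k^0$ be a zero of order $2n$, and let $p=p(k^0)$. If $n\le p$, then $v^2/R$ is bounded near $k^0$, and a neighborhood of $k^0$ contributes $O(\eps^2)$ to $\Phi(\eps)$. If $n>p$, its contribution is comparable to
\[
\int_0^1x^{2n}\gamma\big(\eps x^{p-2n}\big)\,dx\asymp\eps^{(2n+1)/(2n-p)},
\]
and this exponent is less than $2$. Hence $m=0$, and $a$ is the minimum of $2$ and these exponents. The origin is always a zero of $R$. Without pinning $p(0)=0$, so $a\le3/2$.

Conversely, let $k^0\in\T$ and $n>p(k^0)$. By Lemma \ref{lemrate}(b) we can choose
\[
R=\Sigma_0^n\ \text{ if }k^0=0,\qquad R=\Sigma_0\Sigma_{1/2}^n\ \text{ if }k^0=\tfrac12,\qquad R=\Sigma_0(\Sigma_{k^0}\Sigma_{-k^0})^n\ \text{ otherwise}.
\]
In the last two cases there is an additional double zero at the origin. It contributes $O(\eps^2)$ with pinning and $O(\eps^{3/2})$ without. So every listed exponent below $2$ is attained. With pinning, $R=\Sigma_0$ gives $a=2$.

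(ii) Write $\Psi(\xi)=\sum_lb_l|u_l\cdot\xi|^a$ with $b_l>0$. By \eqref{polar}, there are pairwise distinct nonzero points $\pm k^l$ such that $v(k^l)$ is a positive multiple of $u_l$. Put $\Pi_l=\Sigma_{k^l}\Sigma_{-k^l}$. For parameters $c_l>0$, let
\[
R=\Sigma_0\,\Big(\sum_lc_l\prod_{l'\ne l}\Pi_{l'}\Big)\prod_l\Pi_l^n .
\]
By Lemma \ref{lemrate}(b), this is the rate of a finite-range control. The middle factor is positive, so $R$ vanishes only at $0$ and at the points $\pm k^l$.

Near $0$ we have $R\asymp|k|^2$. Since $d\ge2$, \eqref{hbound} shows that this region contributes $O(\eps^2|\log\eps|)=o(\eps^a)$ to $\Phi(\eps\xi)$. Near $\pm k^l$ we have $R\sim c'_l|k\mp k^l|^{2n}$, where $c'_l$ is a fixed positive multiple of $c_l$. There we substitute $k=\pm k^l+\eps^{1/(2n)}x$. The contribution to $\eps^{-a}\Phi(\eps\xi)$ becomes $\int h(R/\eps,v\cdot\xi)\,dx$. The integrand is at most $C\min(1,|x|^{-2n})$, and $2n>d$. So this contribution tends to
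\begin{equation}\label{local}
\int_{\R^d}h\big(c'_l|x|^{2n},v(k^l)\cdot\xi\big)\,dx=C_{d,n}\,(c'_l)^{-d/(2n)}\,|v(k^l)\cdot\xi|^a,\qquad C_{d,n}=\int_{\R^d}\frac{|x|^{2n}\,dx}{1+|x|^{4n}} .
\end{equation}
We choose each $c_l$ so that the pair $\pm k^l$ contributes $b_l|u_l\cdot\xi|^a$, and apply Theorem \ref{thmhydro}.\qed

\appendix

\section{Examples at small distances}

Consider first the one-dimensional controls of \cite{HPTT}, now taken at fixed strength. They are given by an odd function $M\not\equiv0$ on $\{-N,\dots,N\}$ and the translates of the vector field
\[
\Lambda_0=\sum_{1\le|l|\le N}M(l)\Big((\alpha_0-\alpha_l)\frac\partial{\partial\alpha_{-l}}+\alpha_l\frac\partial{\partial\alpha_0}\Big).
\]
The rate is the squared norm of $A$ applied to the plane wave $(e^{2\pi ikn})_n$. This gives
\[
R(k)=8\sum_{l=1}^NM(l)^2\sin^2(\pi lk)+4\Big(\sum_{l=1}^NM(l)\sin(2\pi lk)\Big)^2 .
\]
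Let $G$ be the greatest common divisor of the $l\ge1$ with $M(l)\ne0$. The zeros of $R$ are the multiples of $1/G$, and all of them are double.

By the proof of Proposition \ref{propfinite}(i), an unpinned chain has $a=3/2$ for every $M$. A pinned chain has $a=3/2$ if $v(j/G)\ne0$ for some $j$, and satisfies the ordinary heat equation otherwise. For the pinned nearest-neighbor chain, $v$ vanishes only at $0$ and $1/2$. So it is superdiffusive exactly when $G\ge3$.

The appendix of \cite{HPTT} treats $N=3$ with $M(1)=0$, and both regimes occur there. If $M(2)\ne0$, the pinned nearest-neighbor chain is diffusive. If $M(2)=0$, then $R\sim216\pi^2M(3)^2(k\mp\frac13)^2$ near $\pm\frac13$. The computation \eqref{local} with $d=n=1$ and $C_{1,1}=\pi/\sqrt2$ gives, on the time scale $\eps^{-3/2}$,
\[
\partial_tT=-\frac{|v(1/3)|^{3/2}}{6\sqrt3\,|M(3)|}\,(-\Delta)^{3/4}T .
\]

Finally, let $d=3$ and take the unpinned nearest-neighbor coupling $\hat\sigma=4\Sigma_0$. Let $f$ be the discrete Laplacian of the unit mass at the origin, let $g$ be its translate by $3e_1$, and let $A=f\wedge g$. Then $R$ is a constant multiple of $\Sigma_0^2$, and $v(k)-k/|k|\to0$ as $k\to0$. The substitution $k=\eps^{1/4}x$ gives
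\[
\eps^{-7/4}\Phi(\eps\xi)\to\int_{\R^3}h\big(c|x|^4,\ \xi\cdot x/|x|\big)\,dx=c'|\xi|^{7/4},
\]
with $c,c'>0$. The energy of this three-dimensional lattice therefore follows $\partial_tT=-c'(-\Delta)^{7/8}T$.

\end{document}
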